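\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\ord}{ord}
\newcommand{\R}{\mathbb R}
\newcommand{\Cop}{\mathcal C}
\newcommand{\Sym}{\mathcal S}
\newcommand{\Id}{\mathit{Id}}

\begin{document}

\title{Indecomposability of the copositive cone under conic lifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $n\geq5$. We show that the copositive cone $\Cop^n$ is not a projection of a section of any finite product of positive semi-definite cones and convex cones of dimension smaller than $\dim\Cop^n=n(n+1)/2$. The latter cones may be semi-algebraic or, more generally, definable in an o-minimal structure. In particular, copositive programming of order $n$ cannot be reduced to semi-definite programming together with copositive programming of order $n-1$. The same holds for the completely positive cone. The analogous statement holds for the cones of sparse copositive matrices with almost every sparsity pattern, and with all cyclic band patterns of width at least two. We also prove that a description of $\Cop^n$ by a definable family of linear matrix inequalities needs exactly $n-4$ parameters. The proofs rest on a rigidity property of copositive matrices with circulant zero support set: suitable such matrices define forms which are extremal among all nonnegative sums of monomials with real exponents and logarithmic factors.
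\end{abstract}

\section{Introduction}

We write $\Sym^n$ for the real symmetric matrices of order $n$, and $q_A(z)=z^TAz$ for the quadratic form of $A\in\Sym^n$. The matrices whose form is nonnegative on $\R_+^n$ make up the \emph{copositive cone} $\Cop^n$. Its dual $(\Cop^n)^*$ is the \emph{completely positive cone}. A large class of non-convex quadratic problems can be written as linear problems over these cones \cite{Burer}, so one would like to express them through simpler cones. For $n\leq4$ this was achieved by Diananda \cite{Diananda}, who proved that $\Cop^n$ is then the sum of the positive semi-definite cone $\Sym_+^n$ and the cone $\mathcal N^n$ of entry-wise nonnegative matrices.

The general form of such an expression is a \emph{lift} \cite{GPT}. A convex cone $C$ has a lift over a convex cone $K$ if
\[ C=\pi(K\cap L) \]
for an affine subspace $L$ and a linear map $\pi$. A lift over a product $K_1\times\dots\times K_m$ is a description of $C$ by auxiliary variables, linear equations, and one membership constraint for each factor. Finite sums, intersections, and linear images of the factors are all covered. A cone with a lift over some $\Sym_+^s$ is called a \emph{spectrahedral shadow}.

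Two kinds of obstructions to lifts of $\Cop^n$ are known. Scheiderer \cite{Scheiderer} found the first convex semi-algebraic sets which are not spectrahedral shadows, and Bodirsky, Kummer, and Thom \cite{BKT} proved that $\Cop^n$ is such a set for $n\geq5$. Their obstruction is already present in the Horn matrix of order 5, so it leaves open whether $\Cop^5$ and the semi-definite cones together generate all copositive cones. The neighbourliness arguments of Fawzi \cite{Fawzi}, Averkov \cite{Averkov}, and Saunderson \cite{Saunderson} bound the size of the factors from below. For $\Cop^n$ these bounds are linear in $n$, and they give no information once a large semi-definite factor is admitted.

Our starting point is the work of Hildebrand \cite{Hildebrand} on copositive matrices having zeros whose supports are the complements of the edges of an $n$-cycle. He showed that each face of $\Cop^n$ defined by such zeros has a semi-definite description, and that in every order $n\geq5$ some of these faces contain extremal matrices outside $\Sym_+^n+\mathcal N^n$. All proper principal submatrices of these matrices are sums of a positive semi-definite and a nonnegative matrix. This suggests that every order brings a difficulty of its own. We prove that this is so, and that no use of auxiliary variables removes it.

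Our main result is Theorem \ref{thm:main}. It implies that \emph{in every lift of $\Cop^n$ or $(\Cop^n)^*$, $n\geq5$, over a finite product of definable cones, there is a factor which is not a spectrahedral shadow and has dimension at least $n(n+1)/2$}. The bound is attained by the cone itself. Definability is a tameness condition, recalled below, which admits all semi-algebraic cones as well as the exponential and power cones. Hence the copositive cones form a strict hierarchy even if semi-definite constraints of any size are free. Cones of nonnegative forms in $n-1$ variables do not help either, whatever their degrees (Corollary \ref{cor:hierarchy}).

Theorem \ref{thm:main} gives the corresponding sharp bound for cones of sparse copositive matrices, for almost all patterns and for all cyclic bands of width at least two. Positive semi-definite matrices with a chordal pattern decompose along the cliques \cite{AHMR}, and sparsity leads to exact semi-definite formulations for some copositive cones \cite{SM} and some box-constrained quadratic problems \cite{Khajavirad}. We show that copositive matrices with a chordal pattern admit no decomposition into definable pieces of bounded dimension, even if all cliques have at most five vertices (Corollary \ref{cor:band}).

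Finally, we allow infinitely many constraints, indexed by $k$ real parameters. With $k$ parameters copositivity of order $n$ reduces to copositivity of order $n-k$. We show that this reduction is optimal for $n-k\geq5$ (Theorem \ref{thm:param}). As a consequence, the least number of parameters in a description of $\Cop^n$ by linear matrix inequalities is $n-4$ (Corollary \ref{cor:lmi}).

The proof has three steps. In Section \ref{sec:poly} we perturb a band matrix from \cite{Hildebrand} to obtain matrices $A$ with circulant zero support set and a prescribed sparsity pattern. In Section \ref{sec:rigid} we show that $q_A$ has only trivial decompositions into nonnegative summands, even if real exponents and logarithms are allowed. In Section \ref{sec:kernels} we introduce a limit procedure which turns a lift into such a decomposition, with one summand for each factor. Sections \ref{sec:lifts} and \ref{sec:param} draw the conclusions, and an appendix contains two auxiliary lemmas.

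Several ingredients are taken from earlier work. The passage from lifts to factorizations is due to Yannakakis \cite{Yannakakis} and to Gouveia, Parrilo, and Thomas \cite{GPT}. That semi-definite lifts produce sums of squares is the basis of \cite{Scheiderer}. Diagonal scalings were used against sum of squares relaxations in \cite{DDGH}. In \cite{BKT}, which is the work closest to ours, they link semi-definite lifts to sums of squares with fractional exponents. Our limit procedure takes the place of the Hahn series of that paper and applies to arbitrary definable factors.

\subsection{Further notations}

Let $\Gamma_n$ be the group of entry-wise positive vectors in $\R^n$ under the entry-wise product $xy$, with unit $\mathbf 1$. Logarithms and exponentials of vectors are taken entry-wise. We put $z^a=\prod_iz_i^{a_i}$, $|a|=\sum_ia_i$, and $D_x=\diag(x)$. With the trace inner product we have
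\begin{equation}\label{eq:pairing}
\langle D_xAD_x,\,yy^T\rangle=q_A(xy).
\end{equation}
The span of the unit vectors $e_i$, $i\in I$, is denoted by $\R^I$. For a set $B$, let $\cone B$ be its convex conic hull and $B^*$ its dual cone. Convex cones contain the origin.

For a graph $G$ on $\{1,\dots,n\}$, let $\Sym(G)$ be the space of matrices in $\Sym^n$ whose off-diagonal entries vanish outside the edges of $G$, and put $\Cop(G)=\Cop^n\cap\Sym(G)$. The dimension of this cone is $n$ plus the number of edges. Its dual $\Cop(G)^*$ is taken in $\Sym(G)$. The \emph{graph of a matrix} has the positions of the non-zero off-diagonal entries as its edges. Matrix indices are read modulo $n$, and the \emph{distance} of two indices is their distance on the $n$-cycle. The cyclic band graph $Z_{n,b}$ joins distinct indices at distance at most $b$. A graph is \emph{circulant} if it is invariant under $i\mapsto i+1$.

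We fix an o-minimal structure on the real field, and call its sets and maps \emph{definable}. The reader may think of semi-algebraic sets, or of the larger structure generated by the exponential function \cite{Wilkie}. A family is definable if it is so jointly in all variables, including the parameter. We use the following standard facts \cite{vdD}.
\begin{itemize}
\item[(D1)] A set described by a first-order formula in definable sets is definable. A definable subset of $\R$ is a finite union of points and intervals. A definable function of one variable has a limit in $[-\infty,\infty]$ at $+\infty$.
\item[(D2)] From a definable family of non-empty sets one can choose elements which depend definably on the parameter.
\item[(D3)] Finitely many definable sets admit a common cell decomposition. A definable map on an open set is $C^1$ on a dense open definable subset.
\item[(D4)] Dimension does not increase under definable maps and is preserved by injective ones. The union of a one-parameter definable family of sets of dimension at most $\delta$ has dimension at most $\delta+1$. A non-empty definable set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$.
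\end{itemize}

\section{Polygonal matrices}\label{sec:poly}

In this section we construct the matrices which will obstruct lifts. We describe them by their inverses. Copositive matrices whose inverse is nonnegative with zero diagonal were considered earlier by Johnson and Reams \cite{JR}.

\begin{definition}
Let $n\geq5$, let $A\in\Cop^n$ be invertible with positive diagonal, and put $W=A^{-1}$. We call $A$ \emph{polygonal} if
\begin{itemize}
\item[(P1)] $W_{ij}=0$ if $i,j$ have distance at most 1, and $W_{ij}>0$ otherwise;
\item[(P2)] for every $j$, the vectors $(W_{ij},W_{i,j+1})\in\R^2$, $i\notin\{j,j+1\}$, are pairwise linearly independent.
\end{itemize}
\end{definition}

Let $w^j$ be the $j$-th column of $W$, so that $Aw^j=e_j$. Put $J_j=\{j,j+1\}$, let $\bar J_j$ be the complementary index set, and let $L_j=\spa\{w^j,w^{j+1}\}$. Condition (P1) alone implies
\begin{equation}\label{eq:planes}
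L_j\subset\R^{\bar J_j},\qquad AL_j=\R^{J_j}.
\end{equation}
Hence $q_A$ vanishes on $L_j$, and in particular on the closed polygon with vertices $w^1,\dots,w^n$. Every combination of $w^j$ and $w^{j+1}$ with positive coefficients has support $\bar J_j$. We shall need the following part of a theorem of Hildebrand.

\begin{lemma}[{\cite[Theorem 2.9]{Hildebrand}}]\label{lem:H}
Let $n\geq5$ and $A\in\Sym^n$. Let $u^1,\dots,u^n$ be nonnegative vectors such that $u^j$ has support $\bar J_j$ and $q_A(u^j)=0$. Suppose that, for all $j$, the form $q_A$ is positive semi-definite on $\R^{\bar J_j}$ and $(u^j)^TAu^{j+1}\geq0$. Then $A$ is copositive.
\end{lemma}

Let $A^0\in\Sym^n$ be the circulant matrix with entries
\[ a_0=2+4\cos\tfrac\pi n\cos\tfrac{3\pi}n,\qquad a_1=-2\left(\cos\tfrac\pi n+\cos\tfrac{3\pi}n\right),\qquad a_2=1 \]
at distances $0,1,2$, and with zeros elsewhere. This is the matrix with non-minimal circulant zero support set found in \cite[Section 7.2]{Hildebrand}. For $n=5$ it is the Horn matrix. For all $n\geq5$ we have $a_0>0>a_1$.

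\begin{lemma}\label{lem:base}
Let $n\geq5$. Then $A^0$ is polygonal. So is every $A\in\Sym^n$ which is sufficiently close to $A^0$ and whose inverse vanishes at all positions of distance at most 1.
\end{lemma}

\begin{proof}
The eigenvalues of $A^0$ are the values of
\[ \phi(\theta)=a_0+2a_1\cos\theta+2\cos2\theta=4\left(\cos\theta-\cos\tfrac\pi n\right)\left(\cos\theta-\cos\tfrac{3\pi}n\right) \]
at $\theta=2\pi k/n$. They are negative for $k\equiv\pm1$ and positive otherwise.

Put $s_k=\sin\frac{k\pi}n$ and $w(k)=s_{k-1}s_ks_{k+1}=s_k^3-s_1^2s_k$. This is a linear combination of $s_k$ and $s_{3k}$. Since $\phi$ vanishes at $\frac\pi n$ and $\frac{3\pi}n$, we get $\sum_{l=-2}^2a_{|l|}w(k+l)=0$ for all integers $k$. The function $|w|$ is even and $n$-periodic. It agrees with $w$ for $-1\leq k\leq n+1$, and $|w(-2)|=w(-2)+2w(2)$. Therefore $\sum_la_{|l|}|w(k+l)|$ equals $2w(2)$ for $k=0$ and vanishes for $k=1,\dots,n-1$. The inverse $W^0$ of $A^0$ is thus given by
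\[ W^0_{ij}=\frac{|w(i-j)|}{2w(2)}, \]
which yields (P1). For $i-j\equiv k\in\{2,\dots,n-1\}$ the vector in (P2) is a positive multiple of $(s_{k+1},s_{k-2})$. Hence (P2) follows from the identity $s_{k+1}s_{l-2}-s_{k-2}s_{l+1}=s_3s_{l-k}$.

Now let $A$ be as in the second assertion, possibly $A=A^0$. By continuity $A$ has positive diagonal and signature $(n-2,2)$, and it satisfies (P1) and (P2). By \eqref{eq:planes} the plane $L_j$ is totally isotropic, and its orthogonal complement with respect to $A$ is $\R^{\bar J_j}$. The form induced on $\R^{\bar J_j}/L_j$ therefore has signature $(n-4,0)$, so $q_A$ is positive semi-definite on $\R^{\bar J_j}$. The vectors $u^j=w^j+w^{j+1}$ satisfy $Au^j=e_j+e_{j+1}\geq0$. Lemma \ref{lem:H} now shows that $A$ is copositive.
\end{proof}

\begin{theorem}\label{thm:graphs}
Let $n\geq5$, and let $G$ be either a circulant graph containing $Z_{n,2}$, or an arbitrary graph on $\{1,\dots,n\}$ containing $Z_{n,5}$. Then there is a polygonal matrix whose graph is $G$.
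\end{theorem}

\begin{proof}
Let $\Pi$ be the orthogonal projection of $\Sym^n$ onto $\Sym(Z_{n,1})$, and put $\Theta(A)=\Pi(A^{-1})$. By Lemma \ref{lem:base} all solutions of $\Theta(A)=0$ near $A^0$ are polygonal. The derivative of $\Theta$ at $A^0$ is $X\mapsto-\Pi(W^0XW^0)$.

Consider first circulant matrices, which $\Theta$ maps to circulant matrices. A non-zero circulant $X\in\Sym(Z_{n,1})$ commutes with $W^0$, and hence $\langle X,W^0XW^0\rangle=\|W^0X\|^2>0$. So the derivative is invertible on the plane of these $X$. By the implicit function theorem, the entries of a circulant solution at distances $2,\dots,\lfloor n/2\rfloor$ can be prescribed arbitrarily near those of $A^0$. This settles the first case, with matrices arbitrarily close to $A^0$.

Now let $G\supset Z_{n,5}$. For $Y\in\Sym(Z_{n,1})$ the matrix $A^0YA^0$ lies in $\Sym(Z_{n,5})$, and the derivative maps it to $-Y$. Hence the derivative is surjective already on $\Sym(Z_{n,5})$. It follows that the solutions in a suitable neighbourhood of $A^0$ in $\Sym(G)$ form a connected real analytic manifold $M$, on which the entries belonging to edges of $G$ outside $Z_{n,5}$ can be given arbitrary small values. By the first case $M$ also contains a matrix with graph $Z_{n,5}$. Thus no entry belonging to an edge of $G$ vanishes identically on $M$. By analyticity, neither does the product of these entries.
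\end{proof}

\section{Rigidity of polygonal forms}\label{sec:rigid}

In this section $A$ is a polygonal matrix of order $n$. Let $\mathcal E_n$ be the algebra of functions on $\Gamma_n$ spanned over $\R$ by
\[ z^a(\log z)^\beta,\qquad a\in\R^n,\quad\beta\in\mathbb Z_{\geq0}^n. \]
Our aim is to determine all $f\in\mathcal E_n$ which, for some constant $\kappa$, satisfy
\begin{equation}\label{eq:dom}
|f(z)|\leq\kappa\,q_A(z)\qquad\forall\ z\in\Gamma_n.
\end{equation}

\begin{lemma}\label{lem:newton}
If $f\in\mathcal E_n$ satisfies \eqref{eq:dom}, then it is a finite sum
\begin{equation}\label{eq:components}
f(z)=\sum_{\alpha,\beta}z^\alpha(\log z)^\beta p_{\alpha\beta}(z)
\end{equation}
over distinct pairs $(\alpha,\beta)$, where $\alpha\in[0,1)^n$, $|\alpha|\in\{0,1,2\}$, and $p_{\alpha\beta}$ is a non-zero homogeneous polynomial of degree $2-|\alpha|$.
\end{lemma}

\begin{proof}
Write $f(e^\xi)=\sum_aP_a(\xi)e^{\langle a,\xi\rangle}$ with distinct exponents $a$ and non-zero polynomials $P_a$. Suppose some exponent lies outside the simplex $\{a\geq0,\ |a|=2\}$. Then the open set of $\theta\in\R^n$ with $\max_a\langle a,\theta\rangle>2\max_i\theta_i$ is non-empty. It contains a $\theta$ for which the maximum on the left is attained at a single exponent $a$. If $P_a(\xi)\neq0$, then $|f(e^{\xi+t\theta})|$ is at least a positive multiple of $e^{t\langle a,\theta\rangle}$ for large $t$. This contradicts \eqref{eq:dom}.

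Hence all exponents lie in the simplex. Splitting them into integer and fractional parts gives \eqref{eq:components}.
\end{proof}

We now approach the $j$-th edge of the polygon along the curves
\[ z(\varepsilon)=\ell+\varepsilon\eta+\varepsilon^2\omega,\qquad\ell\in L_j,\quad\eta\in\R^{\bar J_j},\quad\omega\in\R^{J_j}. \]
By \eqref{eq:planes} we have $q_A(z(\varepsilon))=O(\varepsilon^2)$. For a non-zero polynomial $p$, expand $p(z(\varepsilon))$ in powers of $\varepsilon$. Let $\ord_jp$ be the least exponent whose coefficient is a non-zero polynomial in $(\ell,\eta,\omega)$, and call this coefficient $\hat p$. The next lemma says that the terms in \eqref{eq:components} cannot cancel each other near the edge.

\begin{lemma}\label{lem:order}
If $f$ satisfies \eqref{eq:dom}, then every term in \eqref{eq:components} satisfies
\begin{equation}\label{eq:order}
\ord_jp_{\alpha\beta}+2(\alpha_j+\alpha_{j+1})\geq2,\qquad j=1,\dots,n.
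\end{equation}
\end{lemma}

\begin{proof}
Fix $j$, let $\mu$ be the minimum of the left-hand side over all terms, and suppose $\mu<2$. Let $\ell$ be a positive combination of $w^j,w^{j+1}$, let $\omega$ be a positive combination of $e_j,e_{j+1}$, and let $\eta\in\R^{\bar J_j}$ be arbitrary. Then $\lambda=\ell+\omega$ lies in $\Gamma_n$, and so does $z(\varepsilon)$ for small $\varepsilon>0$. We have
\begin{align*}
z(\varepsilon)^\alpha&=\varepsilon^{2(\alpha_j+\alpha_{j+1})}\lambda^\alpha(1+O(\varepsilon)),\\
\log z(\varepsilon)&=\log\lambda+2(e_j+e_{j+1})\log\varepsilon+O(\varepsilon).
\end{align*}
Therefore $f(z(\varepsilon))=\varepsilon^\mu(\Psi(\log\varepsilon)+o(1))$, where
\[ \Psi(s)=\sum\lambda^\alpha\bigl(\log\lambda+2s(e_j+e_{j+1})\bigr)^\beta\,\hat p_{\alpha\beta}(\ell,\eta,\omega) \]
and the sum runs over the terms attaining the minimum $\mu$. Since $f(z(\varepsilon))=O(\varepsilon^2)$, the polynomial $\Psi$ tends to zero as $s\to-\infty$. Hence it vanishes identically, and in particular $\Psi(0)=0$.

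For fixed $\eta$, the equation $\Psi(0)=0$ is a linear relation with polynomial coefficients between the functions $\lambda^\alpha(\log\lambda)^\beta$. It holds on an open subset of the space $L_j\oplus\R^{J_j}$. By (P2) the coordinates $\lambda_1,\dots,\lambda_n$ are pairwise linearly independent linear forms on this space. By Lemma \ref{lem:monodromy} in the appendix all coefficients of the relation vanish. As $\eta$ was arbitrary, this contradicts $\hat p_{\alpha\beta}\neq0$.
\end{proof}

\begin{theorem}\label{thm:rigid}
Let $A$ be polygonal. Then every $f\in\mathcal E_n$ satisfying \eqref{eq:dom} is a constant multiple of $q_A$.
\end{theorem}

\begin{proof}
Consider a term in \eqref{eq:components} and write $p=p_{\alpha\beta}$. Summing \eqref{eq:order} over $j$ gives
\begin{equation}\label{eq:sum}
\sum_{j=1}^n\ord_jp\geq2n-4|\alpha|.
\end{equation}

If $|\alpha|=2$, then $p$ is constant and \eqref{eq:sum} reads $0\geq2n-8$. This is false for $n\geq5$.

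If $|\alpha|=1$, then $p$ is linear and the right-hand side of \eqref{eq:sum} is $2n-4$. We have $\ord_jp\leq2$, with equality exactly when $p$ involves no variables other than $z_j,z_{j+1}$. If $p$ involves at least three variables, then the left-hand side is at most $n<2n-4$. Suppose $p$ involves at most two variables. If $\ord_jp>0$, then $p$ vanishes on $L_j$, and by (P2) it involves no variables other than $z_j,z_{j+1}$. This happens for at most two indices $j$, so the left-hand side is at most $4<2n-4$. Hence the case $|\alpha|=1$ is impossible too.

Thus $\alpha=0$ and $p=q_X$ for some $X\in\Sym^n$. By \eqref{eq:order} the coefficient $2\eta^TX\ell$ of $\varepsilon$ in $p(z(\varepsilon))$ vanishes, which means that $XL_j\subset\R^{J_j}$ for all $j$. Since $w^j\in L_{j-1}\cap L_j$, the vector $Xw^j$ is a multiple of $e_j$. So $XW=D$ is diagonal. The matrix $WD=WXW$ is symmetric, whence $D_{ii}=D_{jj}$ whenever $W_{ij}\neq0$. By (P1) the graph of $W$ is the complement of the $n$-cycle, which is connected for $n\geq5$. Therefore $D$ is scalar and $X$ is a multiple of $A$.

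We have shown that $f(z)=P(\log z)\,q_A(z)$ for a polynomial $P$. By \eqref{eq:dom} $P$ is bounded on a dense subset of $\R^n$, and hence constant.
\end{proof}

\begin{corollary}\label{cor:square}
If $A$ is polygonal and $g\in\mathcal E_n$ satisfies $g^2\leq q_A$ on $\Gamma_n$, then $g=0$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:rigid} we have $g(e^\xi)^2=c\,q_A(e^\xi)$ for a constant $c$. Both sides are entire functions of $\xi\in\mathbb C^n$. The non-degenerate form $q_A$ is irreducible, so it has a complex zero with all coordinates non-zero, and its gradient does not vanish there. The gradient of a square vanishes at each of its zeros. Hence $c=0$.
\end{proof}

It was known that the Horn form is not a sum of squares after any substitution $z_i=x_i^k$, see \cite[Example 3.4]{BKT} and the reference given there. Theorem \ref{thm:rigid} shows that the forms $q_A(x_1^{2k},\dots,x_n^{2k})$ are even extremal among the nonnegative forms of degree $4k$, for every $k\geq1$. It is this stronger kind of statement which lets us treat factors other than semi-definite cones.

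\section{Limits of definable kernels}\label{sec:kernels}

In this section we show how to extract an element of $\mathcal E_n$ from a function of two vector variables, without increasing its complexity.

A \emph{kernel} is a definable function $F:\Gamma_n\times\Gamma_n\to\R$. Its \emph{rank} is the supremum of the ranks of the finite matrices $(F(x^k,y^l))_{k,l}$. Its \emph{row dimension} is the supremum, over all finite collections $y^1,\dots,y^r\in\Gamma_n$, of the dimension of the set
\[ \{(F(x,y^1),\dots,F(x,y^r))\mid x\in\Gamma_n\}. \]
The \emph{column dimension} is defined by exchanging $x$ and $y$.

For a polygonal matrix $A$, let $N(A)$ be the number of monomials of $q_A$. Distinct monomials are linearly independent, so the kernel $q_A(xy)$ has rank $N(A)$. For the same reason, finitely many values $q_A(xy^l)$ determine all the numbers $A_{ii}x_i^2$, and hence $x$. Thus this kernel has row dimension $n$, and by symmetry column dimension $n$.

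By a \emph{family} $F$ we mean a definable family of kernels $F_R$, indexed by all sufficiently large real $R$. We call it \emph{dominated} by a function $h:\Gamma_n\to\R$ if
\[ \limsup_{R\to\infty}|F_R(x,y)|\leq h(xy)\qquad\forall\ x,y\in\Gamma_n. \]
Let $\gamma_i(s)\in\Gamma_n$ have the entry $s$ at position $i$ and ones elsewhere. For a dominated family we put
\begin{align*}
F^{(0)}(x,y)&=\lim_{R\to\infty}F_R(x,y),\\
F^{(i)}(x,y)&=\lim_{s\to\infty}F^{(i-1)}\bigl(\gamma_i(s)x,\gamma_i(s)^{-1}y\bigr),\qquad i=1,\dots,n,
\end{align*}
and we define the \emph{symbol} of $F$ by $(\sigma F)(z)=F^{(n)}(z,\mathbf 1)$.

\begin{lemma}\label{lem:symbol}
Let $F$ be a family dominated by $h$.
\begin{itemize}
\item[(i)] The limits above exist and are definable. We have $F^{(n)}(x,y)=(\sigma F)(xy)$ and $|\sigma F|\leq h$.
\item[(ii)] The map $\sigma$ respects sums and products of dominated families. If $F^{(0)}(x,y)=f(xy)$, then $\sigma F=f$.
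\item[(iii)] A common upper bound on the ranks of the $F_R$ also bounds the rank of $F^{(n)}$. The same holds for the row dimension and for the column dimension.
\end{itemize}
\end{lemma}

\begin{proof}
The substitution $(x,y)\mapsto(gx,g^{-1}y)$ does not change $xy$. By induction, each limit is that of an eventually bounded definable function of one variable. By (D1) it exists and is definable in $(x,y)$, and it is bounded in modulus by $h(xy)$. The kernel $F^{(i)}$ is invariant under the substitution with $g=\gamma_i(t)$, because this only replaces $s$ by $st$. It inherits the invariance under $\gamma_1,\dots,\gamma_{i-1}$ from $F^{(i-1)}$. So $F^{(n)}$ is invariant under all $g\in\Gamma_n$, which proves (i). Assertion (ii) is immediate.

The substitution preserves the three quantities in (iii). It remains to consider a definable family of kernels $E_s$ converging pointwise to $E$ as $s\to\infty$. A bound on the rank passes to the limit by continuity of minors. Suppose that all $E_s$ have row dimension at most $\delta$, and fix $y^1,\dots,y^r$. The set
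\[ Z=\{(s^{-1},E_s(x,y^1),\dots,E_s(x,y^r))\mid s>s_0,\ x\in\Gamma_n\}, \]
with $s_0>0$ large, has dimension at most $\delta+1$. All points $(0,E(x,y^1),\dots,E(x,y^r))$ lie in $\overline Z\setminus Z$, which has dimension at most $\delta$ by (D4). The column dimension is treated in the same way.
\end{proof}

The next lemma is the classical description of finite-dimensional translation invariant function spaces, see \cite{AK}. Definability provides continuity and excludes oscillating terms.

\begin{lemma}\label{lem:exppoly}
If $F$ is a dominated family of bounded rank, then $\sigma F\in\mathcal E_n$.
\end{lemma}

\begin{proof}
Put $f=\sigma F$. By Lemma \ref{lem:symbol} the translates $z\mapsto f(zy)$ span a finite-dimensional space $V$. The group $\Gamma_n$ acts on $V$ by $(\rho(g)v)(z)=v(gz)$. Choose a basis of $V$ consisting of translates $f(\,\cdot\,y^l)$, and points $x^k$ such that the square matrix $(f(x^ky^l))$ is invertible. The matrix of $\rho(g)$ is then a linear function of the values $f(gx^ky^l)$, so $\rho$ is definable. By (D3) it is continuous at some point, and being a homomorphism it is continuous everywhere. Hence $\rho(e^\xi)=\prod_i\exp(\xi_iM_i)$ with commuting operators $M_i$.

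Suppose $M_i$ has a complex eigenvector $v$ whose eigenvalue has imaginary part $\theta\neq0$. Then
\[ \{s>0\mid\rho(\gamma_i(s))v\in\R v\}=\{s>0\mid\theta\log s\in\pi\mathbb Z\} \]
is an infinite discrete definable set, contrary to (D1). So all eigenvalues of the $M_i$ are real. By the Jordan normal form the matrix entries of $\rho$ lie in $\mathcal E_n$, and so does $f(z)=(\rho(z)f)(\mathbf 1)$.
\end{proof}

\begin{theorem}\label{thm:vanish}
Let $A$ be polygonal of order $n$, and let $F$ be a family of bounded rank which is dominated by $q_A$. Then $\sigma F=0$ in each of the following cases:
\begin{itemize}
\item[(a)] $F_R=E_R^2$ for a family $E$ of bounded rank;
\item[(b)] all $F_R$ have rank less than $N(A)$;
\item[(c)] all $F_R$ have row dimension less than $n$, or all have column dimension less than $n$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (a) the family $E$ is dominated by $\sqrt{q_A}$. By Lemma \ref{lem:exppoly} its symbol $g$ lies in $\mathcal E_n$, and $\sigma F=g^2\leq q_A$. Corollary \ref{cor:square} gives $g=0$.

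In the other cases, Lemma \ref{lem:exppoly} and Theorem \ref{thm:rigid} give $F^{(n)}(x,y)=c\,q_A(xy)$. For $c\neq0$ this kernel has rank $N(A)$ and row and column dimension $n$. This is excluded by Lemma \ref{lem:symbol}(iii).
\end{proof}

\section{Lifts of copositive cones}\label{sec:lifts}

In this section we prove the main theorem. The three cases of Theorem \ref{thm:vanish} correspond to three kinds of factors.

\begin{definition}\label{def:small}
A definable closed convex cone $K$ is \emph{$(n,N)$-small} if it has at least one of the following properties:
\begin{itemize}
\item[(a)] $K$ is a spectrahedral shadow;
\item[(b)] $\dim K<N$;
\item[(c)] $K=\cone B$ or $K=B^*$ for a definable set $B$ with $\dim B\leq n-2$.
\end{itemize}
\end{definition}

In cases (a) and (c) the dimension of $K$ is unrestricted. We need the factorization theorem of \cite{GPT} in the following form.

\begin{lemma}\label{lem:factor}
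Let the convex cone $C=\pi(K\cap L)$ have a lift over the closed convex cone $K$, and let $\Phi$ be the smallest face of $K$ containing $K\cap L$. Then for every $Y\in C^*$ there is $b\in\Phi^*\cap\spa\Phi$ such that $\langle\pi a,Y\rangle=\langle a,b\rangle$ for all $a\in K\cap L$.
\end{lemma}

\begin{proof}
The function $\langle\pi a,Y\rangle$ has minimum zero on $\Phi\cap L=K\cap L$, because $0\in C$. By minimality of $\Phi$, the space $L$ meets the relative interior of $\Phi$. Strong conic duality in $\spa\Phi$ yields an optimal dual slack vector $b\in\Phi^*\cap\spa\Phi$. On the feasible set, $\langle a,b\rangle$ equals the objective minus its minimum.
\end{proof}

For use in the next section we let the lifted cone depend on $R$.

\begin{lemma}\label{lem:core}
Let $A$ be polygonal of order $n$, and let $K=K_1\times\dots\times K_m$ be a product of $(n,N(A))$-small cones. Let $C_R$, for large $R$, be a definable family of convex cones, each of which has a lift over $K$. Then there are no elements $X_R(x)\in C_R$ and $Y_R(y)\in C_R^*$, depending definably on $(R,x)$ and $(R,y)$, such that
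\[ \lim_{R\to\infty}\langle X_R(x),Y_R(y)\rangle=q_A(xy)\qquad\forall\ x,y\in\Gamma_n. \]
\end{lemma}

\begin{proof}
Suppose such elements exist. Every choice below is a choice from a non-empty set given by a first-order condition, and by (D2) we make it definably in all variables.

Choose lifts $C_R=\pi_R(K\cap L_R)$. The smallest face of $K$ containing $K\cap L_R$ is
\[ \{a\in K\mid\exists\ a'\in K\cap L_R,\ \varepsilon>0:\ a'-\varepsilon a\in K\}, \]
so it depends definably on $R$. It is a product of faces $\Phi_{i,R}$ of the cones $K_i$. Choose a preimage of $X_R(x)$ in $K\cap L_R$, and apply Lemma \ref{lem:factor} to $Y_R(y)$. This gives vectors $a_{i,R}(x)\in\Phi_{i,R}$ and $b_{i,R}(y)\in\Phi_{i,R}^*\cap\spa\Phi_{i,R}$ with
\[ \langle X_R(x),Y_R(y)\rangle=\sum_{i=1}^mF_{i,R}(x,y),\qquad F_{i,R}(x,y)=\langle a_{i,R}(x),b_{i,R}(y)\rangle\geq0. \]
Each family $F_i$ is dominated by $q_A$, and $\sum_i\sigma F_i=q_A$ by Lemma \ref{lem:symbol}(ii). We shall reach a contradiction by showing that $\sigma F_i=0$ for every $i$. Fix $i$ and omit it from $F$, $\Phi$, $a$, and $b$. We follow the cases of Definition \ref{def:small}.

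(a) Let $K_i$ have a lift over $\Sym_+^s$. Then so does $\Phi_R=K_i\cap\spa\Phi_R$. Every face of $\Sym_+^s$ is self-dual in its span. A second application of Lemma \ref{lem:factor} therefore gives $P_R(x),Q_R(y)\in\Sym_+^s$ with
\[ F_R(x,y)=\tr\bigl(P_R(x)Q_R(y)\bigr)=\sum_{k,l=1}^s\Bigl(\bigl(P_R(x)^{1/2}Q_R(y)^{1/2}\bigr)_{kl}\Bigr)^2. \]
Each summand is dominated by $q_A$ and is the square of a family of rank at most $s$. In particular, it has rank at most $s^2$. By Theorem \ref{thm:vanish}(a) its symbol vanishes.

(b) Let $\dim K_i<N(A)$. The rank of $F_R$ is at most $\dim K_i$, so Theorem \ref{thm:vanish}(b) applies.

(c) Let $\dim B\leq n-2$. We may assume $B$ to be non-empty. The set $\R_+B$ has dimension at most $n-1$. Put $s=\dim K_i$.

Suppose $K_i=\cone B$. By Carath\'eodory's theorem $a_R(x)=\sum_{l=1}^sa^l_R(x)$ with $a^l_R(x)\in\R_+B$. The summands lie in $\Phi_R$, since this is a face. The families $\langle a_R^l(x),b_R(y)\rangle$ are hence nonnegative and add up to $F$. They are dominated by $q_A$, and have bounded rank and row dimension at most $n-1$. Their symbols vanish by Theorem \ref{thm:vanish}(c).

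Suppose $K_i=B^*$. Let $V_R=\spa\Phi_R$, and let $B_R$ be the closure of the orthogonal projection of $\R_+B$ to $V_R$. By (D4) we have $\dim B_R\leq n-1$. Since $\Phi_R=K_i\cap V_R=B_R^*\cap V_R$, the cone $\Phi_R^*\cap V_R$ is the closure of $\cone B_R$. This closure is pointed, because $\Phi_R$ spans $V_R$. As $B_R$ is a closed union of rays in a pointed closed cone, $\cone B_R$ is itself closed. Hence $b_R(y)=\sum_{l=1}^sb^l_R(y)$ with $b^l_R(y)\in B_R\subset\Phi_R^*$. We conclude as before, using the column dimension.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\geq5$, and let $G$ be either a circulant graph containing $Z_{n,2}$, or an arbitrary graph on $\{1,\dots,n\}$ containing $Z_{n,5}$. Put $N=\dim\Cop(G)$. Then neither $\Cop(G)$ nor $\Cop(G)^*$ has a lift over a finite product of $(n,N)$-small cones.

In particular, neither $\Cop^n$ nor $(\Cop^n)^*$ has a lift over a finite product of $\bigl(n,\frac{n(n+1)}2\bigr)$-small cones.
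\end{theorem}

\begin{proof}
By Theorem \ref{thm:graphs} there is a polygonal matrix $A$ with graph $G$, and then $N(A)=N$. The matrices $D_xAD_x$ lie in $\Cop(G)$, and the orthogonal projections of the matrices $yy^T$ to $\Sym(G)$ lie in $\Cop(G)^*$. By \eqref{eq:pairing} their inner product is $q_A(xy)$, which is symmetric in $x$ and $y$. Now apply Lemma \ref{lem:core} to the constant family $C_R=\Cop(G)$, or to $C_R=\Cop(G)^*$. The last assertion is the case of the complete graph.
\end{proof}

The number $N$ cannot be increased, because $\Cop(G)$ and its dual are semi-algebraic cones of dimension $N$. Nor can the bound $n-2$ in Definition \ref{def:small}(c), because $\Cop^n=B^*$ and $(\Cop^n)^*=\cone B$ for the $(n-1)$-dimensional set $B=\{yy^T\mid y\geq0,\ |y|=1\}$. The proof applies equally to every convex cone in $\Cop^n$ which contains all scalings $D_xAD_x$ of the single matrix $A$.

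A prescribed graph of bounded degree on $n$ vertices is isomorphic to a spanning subgraph of a uniformly random graph on $n$ vertices with probability tending to one \cite{AF}. The conclusion of Theorem \ref{thm:main} does not depend on the labelling of the vertices, so it holds for almost all graphs as $n\to\infty$.

\begin{corollary}\label{cor:hierarchy}
Let $n\geq5$. Neither $\Cop^n$, nor $(\Cop^n)^*$, nor the cone of nonnegative quartic forms in $n$ variables has a lift over a finite product of cones from the following list:
\begin{itemize}
\item positive semi-definite cones of any order;
\item copositive and completely positive cones of order at most $n-1$;
\item exponential cones and three-dimensional power cones with real exponents;
\item cones of nonnegative forms of any even degree in at most $n-1$ variables, and their duals.
\end{itemize}
\end{corollary}

\begin{proof}
All these cones are definable in the structure generated by the exponential function, which is o-minimal \cite{Wilkie}. With $N=n(n+1)/2$, those in the first item have property (a) of Definition \ref{def:small}, and those in the next two have property (b). Those in the last item have property (c), where $B$ is the set of evaluations at points of the unit sphere. Finally, $A\mapsto q_A(x_1^2,\dots,x_n^2)$ identifies $\Cop^n$ with a linear section of the cone of nonnegative quartics, and sections inherit lifts.
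\end{proof}

\begin{corollary}\label{cor:band}
Let $n\geq5$, and let $C$ be the cone of copositive $n\times n$ matrices $X$ with $X_{ij}=0$ for $|i-j|>4$, where $i,j\in\{1,\dots,n\}$ are read as integers. In every lift of $C$ over a finite product of definable closed convex cones, some factor is not a spectrahedral shadow and has dimension at least $3n$.
\end{corollary}

\begin{proof}
In the ordering $1,n,2,n-1,\dots$, neighbours on the cycle are at most two places apart. Hence neighbours in $Z_{n,2}$ are at most four places apart. After this permutation the $3n$-dimensional cone $\Cop(Z_{n,2})$ is a linear section of $C$, and Theorem \ref{thm:main} applies.
\end{proof}

In contrast, the positive semi-definite matrices with the same pattern form a cone with a lift over $(\Sym_+^5)^{n-4}$ \cite{AHMR}.

\section{Descriptions with parameters}\label{sec:param}

In this section we consider descriptions of $\Cop^n$ by infinitely many constraints. Let $1\leq d\leq n$, and let $T$ be the standard simplex in $\R^{n-d+1}$, which has dimension $n-d$. For $t\in T$ let $U_t$ be the block-diagonal $n\times d$ matrix with blocks $\Id_{d-1}$ and $t$. The cones $U_t\R_+^d$ cover $\R_+^n$, and therefore
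\begin{equation}\label{eq:slices}
\begin{aligned}
\Cop^n&=\bigcap_{t\in T}\{X\in\Sym^n\mid U_t^TXU_t\in\Cop^d\},\\
(\Cop^n)^*&=\cone\bigcup_{t\in T}U_t(\Cop^d)^*U_t^T.
\end{aligned}
\end{equation}
So each parameter lowers the order by one. We show that no other definable use of $n-d$ parameters leads to smaller cones.

\begin{theorem}\label{thm:param}
Let $5\leq d\leq n$, and let $(S_t)_{t\in T}$ be a definable family of convex cones in $\Sym^n$ with $\dim T\leq n-d$. Suppose that all $S_t$ have lifts over the same finite product of $\bigl(d,\frac{d(d+1)}2\bigr)$-small cones. Then $\Cop^n$ is not the intersection of the $S_t$, and $(\Cop^n)^*$ is not the closed convex hull of their union.
\end{theorem}

\begin{proof}
Suppose first that $\Cop^n=\bigcap_tS_t$. The identity matrix is interior to every $S_t$. If $X\in\bigcap_t\overline{S_t}$, then $X+\varepsilon\Id\in\bigcap_tS_t$ for all $\varepsilon>0$, and so $X\in\Cop^n$. Thus $\Cop^n=\bigcap_t\overline{S_t}$. By duality, $(\Cop^n)^*$ is the closed convex hull of the union of the cones $P_t=S_t^*$. If instead $(\Cop^n)^*$ is the closed convex hull of the union of the $S_t$, we put $P_t=S_t$. From here on we treat both cases together.

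The matrices of trace 1 form a compact base of $(\Cop^n)^*$, and every $yy^T$, $y\in\Gamma_n$, spans an extreme ray. By Milman's converse to the Krein--Milman theorem, $yy^T$ lies in the closure of $\bigcup_tP_t$. By (D2) we can choose, definably in $R>1$ and $y\in\Gamma_n$, a parameter $\tau_R(y)\in T$ and a matrix $Z_R(y)\in P_{\tau_R(y)}$ such that
\begin{equation}\label{eq:relative}
\left|\frac{Z_R(y)_{ij}}{y_iy_j}-1\right|\leq\frac1R,\qquad i,j=1,\dots,n.
\end{equation}

Apply Lemma \ref{lem:fibre} in the appendix to $\tau_R$. For every $R$ it gives an index set $I$ with $d$ elements, a parameter $t_R\in T$, and a vector $g_R\in\Gamma_d$ such that the projection of the fibre $\tau_R^{-1}(t_R)$ to the coordinates in $I$ contains $g_R\cdot[R^{-1},R]^d$. For fixed $I$ this is a first-order condition on $(R,t_R,g_R)$. By (D1) one set $I$ serves for all large $R$, and after a permutation of the indices we may assume $I=\{1,\dots,d\}$. By (D2) we choose $t_R$ and $g_R$ definably. For $y\in[R^{-1},R]^d$ we also choose definably a point $\hat y_R(y)$ of the fibre whose first $d$ coordinates form the vector $g_Ry$.

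By Theorem \ref{thm:graphs} there is a polygonal matrix $A$ of order $d$ with $N(A)=d(d+1)/2$. For $x,y\in\Gamma_d$ put
\[ X_R(x)=\begin{pmatrix}D_{g_R^{-1}x}\,A\,D_{g_R^{-1}x}&0\\0&0\end{pmatrix},\qquad
Y_R(y)=\begin{cases}Z_R(\hat y_R(y)),&y\in[R^{-1},R]^d,\\0,&\text{otherwise.}\end{cases} \]
Then $X_R(x)\in\Cop^n$ and $Y_R(y)\in P_{t_R}$. In the first case this gives $X_R(x)\in S_{t_R}$ and $Y_R(y)\in S_{t_R}^*$. In the second case it gives $Y_R(y)\in S_{t_R}$ and $X_R(x)\in S_{t_R}^*$. For fixed $x,y$ and large $R$, inequality \eqref{eq:relative} yields
\[ \bigl|\langle X_R(x),Y_R(y)\rangle-q_A(xy)\bigr|\leq\frac1R\sum_{i,j=1}^d|A_{ij}|\,x_ix_jy_iy_j. \]
This contradicts Lemma \ref{lem:core}, applied in order $d$ with $C_R=S_{t_R}$.
\end{proof}

\begin{corollary}\label{cor:lmi}
Let $n\geq5$. Consider descriptions
\[ \Cop^n=\{X\in\Sym^n\mid\forall\ t\in T\ \ \exists\ v\in\R^l:\ M_t(X,v)\in\Sym_+^s\}, \]
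where $l,s$ are arbitrary and $(M_t)_{t\in T}$ is a definable family of linear maps from $\Sym^n\times\R^l$ to $\Sym^s$. The least possible dimension of $T$ equals $n-4$.
\end{corollary}

\begin{proof}
Formula \eqref{eq:slices} with $d=4$ and Diananda's identity $\Cop^4=\Sym_+^4+\mathcal N^4$ give a description with $\dim T=n-4$. In any description, the cones $\{X\mid\exists\,v:\ M_t(X,v)\in\Sym_+^s\}$ have lifts over the spectrahedral shadow $\Sym^n\times\R^l\times\Sym_+^s$. Theorem \ref{thm:param} with $d=5$ excludes $\dim T\leq n-5$.
\end{proof}

The theorem of Bodirsky, Kummer, and Thom on $\Cop^n$ is the statement that this least dimension is positive.

\section{Conclusions}

The faces of $\Cop^n$ defined by circulant zero supports have semi-definite descriptions \cite{Hildebrand}. We have shown that the diagonal scalings of one suitable matrix from such a face nevertheless prevent every description of $\Cop^n$, $n\geq5$, by semi-definite cones and definable cones of lower dimension. The same holds for the completely positive cone and for most sparse copositive cones. Among definable descriptions with parameters, the elementary reduction \eqref{eq:slices} is optimal.

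We leave the following questions open.
\begin{itemize}
\item Does Theorem \ref{thm:main} hold for low-dimensional factors which are not definable in any o-minimal structure? Our proof needs definability for the existence of the limits in Section \ref{sec:kernels}.
\item For which graphs $G$ exactly does the conclusion of Theorem \ref{thm:main} hold?
\item Do the cones of copositive band matrices with $X_{ij}=0$ for $|i-j|>2$, or for $|i-j|>3$, have lifts over semi-definite cones and cones of bounded dimension?
\end{itemize}

\appendix

\section{Auxiliary results}

Here we prove two lemmas which do not involve copositivity.

\begin{lemma}\label{lem:monodromy}
Let $\lambda_1,\dots,\lambda_n$ be pairwise linearly independent linear forms on a finite-dimensional real vector space $V$, all positive on a non-empty open set $U$. Suppose that
\[ \sum_{\alpha,\beta}p_{\alpha\beta}(u)\,\lambda(u)^\alpha(\log\lambda(u))^\beta=0\qquad\forall\ u\in U, \]
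where the $p_{\alpha\beta}$ are polynomials and the sum runs over finitely many distinct pairs in $[0,1)^n\times\mathbb Z_{\geq0}^n$. Then all $p_{\alpha\beta}$ are zero.
\end{lemma}

\begin{proof}
Fix $u\in U$. The relation persists under analytic continuation along loops based at $u$ in the complement of the hyperplanes $\lambda_k=0$ in $V\otimes\mathbb C$. This complement is connected, and the hyperplanes are distinct. A loop which encircles the $k$-th hyperplane once, near a point lying on none of the others, adds $2\pi\mathrm i$ to $\log\lambda_k$ and leaves the other logarithms unchanged. Composing such loops, we obtain
\[ \sum_{\alpha,\beta}p_{\alpha\beta}(u)\lambda(u)^\alpha\cdot e^{2\pi\mathrm i\langle\alpha,m\rangle}(\log\lambda(u)+2\pi\mathrm i\,m)^\beta=0\qquad\forall\ m\in\mathbb Z^n. \]
Distinct $\alpha\in[0,1)^n$ give distinct characters of $\mathbb Z^n$, and distinct characters are linearly independent over the polynomials in $m$. For fixed $\alpha$, the polynomials $(\log\lambda(u)+2\pi\mathrm i\,m)^\beta$ are linearly independent over $\mathbb C$. Hence $p_{\alpha\beta}(u)=0$ for all $\alpha,\beta$. Since $U$ is open, the lemma follows.
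\end{proof}

\begin{lemma}\label{lem:fibre}
Let $\tau:\Gamma_n\to T$ be a definable map, where $\dim T\leq n-d$, and let $R>1$. Then there are an index set $I$ with $d$ elements, a point $t\in T$, and a vector $g\in\Gamma_d$ such that the projection of $\tau^{-1}(t)$ to the coordinates in $I$ contains $g\cdot[R^{-1},R]^d$.
\end{lemma}

\begin{proof}
We first show that among finitely many definable sets covering $\Gamma_n$, one contains a multiplicative translate of every compact subset of $\Gamma_n$. A cell decomposition of $\R^n$ adapted to these sets has a cell
\[ \{y\mid y_i>\varphi_i(y_1,\dots,y_{i-1}),\ i=1,\dots,n\}, \]
where each $\varphi_i$ is continuous or identically $-\infty$. Any compact subset of $\Gamma_n$ is moved into this cell by a multiplier whose entries are chosen successively large enough. In particular the cell meets $\Gamma_n$, so it is contained in one of the sets.

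By (D3), $\tau$ is $C^1$ on a dense open definable set $U\subset\Gamma_n$. Its Jacobian with respect to the coordinates $\xi=\log y$ is the definable matrix $\tau'(y)D_y$, whose rank is at most $\dim T$. Cover $U$ by the finitely many definable sets on which this matrix has a given rank $r$, and a given $r\times r$ minor has the largest modulus among all minors of that size. The set $\Gamma_n\setminus U$ has no interior points. By the first paragraph, one of the sets covering $U$ contains a cube with half-side $2n\log R$ in the coordinates $\xi$.

Let $P$ be the set of columns of the corresponding minor, and let $Q$ be its complement. Then $Q$ has $n-r\geq d$ elements. By the constant rank theorem, the fibres of $\tau$ in the open cube are locally graphs $\xi_P=\psi(\xi_Q)$. By Cramer's rule all partial derivatives of $\psi$ have modulus at most 1.

Let $\xi^0$ be the centre of the cube, and put $t=\tau(e^{\xi^0})$. Consider a segment in $\R^Q$ which starts at $\xi^0_Q$ and has length at most $\log R$ in the maximum norm. Lift it to a path in the fibre over $t$, starting at $\xi^0$. The lift is Lipschitz, and along it each coordinate in $P$ changes by at most $n\log R$. So it stays in a compact subset of the open cube and can be continued over the whole segment. The lemma follows with any $d$-element subset $I\subset Q$ and $g=e^{\xi^0_I}$.
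\end{proof}

\end{document}
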